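# On the Limits of Straightness: Seven Obstructions to Learning Guarded Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

Draghici, Gottlob and Lanzinger showed that finding a guarded clause consistent with given examples is NP-complete, but tractable if the positive examples are *straight*, i.e., repeat no signed relation name. We determine how far straightness can be relaxed in their setting ($\theta$-subsumption, hypotheses without constants or function symbols, no background knowledge). For every language of positive examples that is closed under a natural notion of minor, the problem is NP-complete if the language contains one of seven explicit families of clauses, and in P otherwise. None of the seven can be omitted. For bounded arity, closure under subclauses and renaming suffices for a dichotomy, which is the same for $k$-guarded hypotheses for every fixed $k$. For unbounded arity, we give a language that is tractable for one guard and NP-complete for every $k\ge2$.

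## 1 Introduction

The consistency problem of inductive logic programming (ILP) asks for a clause that subsumes all given positive examples and no given negative example. For Horn clauses of bounded length it is $\Sigma_2^P$-complete [7]. Draghici, Gottlob and Lanzinger [5] proved that it is NP-complete for *guarded* hypotheses, in which one literal contains all variables. They also gave a polynomial time algorithm for straight positive examples, and extended it to any constant number of guards.

Straightness is a severe demand on data, since a single repeated relation name violates it. The following example shows why the algorithm of [5] needs it.

**Example 1.** Consider the positive examples

$$
\begin{aligned}
&\mathsf{Publishes}(a)\leftarrow \mathsf{Meets}(a,b),\ \mathsf{Meets}(a,c),\ \mathsf{Expert}(b),\ \mathsf{Funder}(c),\\
&\mathsf{Publishes}(d)\leftarrow \mathsf{Meets}(d,e),\ \mathsf{Expert}(e),\ \mathsf{Funder}(e).
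\end{aligned}
$$

The rule $\mathsf{Publishes}(x)\leftarrow\mathsf{Meets}(x,y)$ subsumes both. It still does so after adding either $\mathsf{Expert}(y)$ or $\mathsf{Funder}(y)$ to its body, but not after adding both. A learner must therefore choose where the guard is mapped, and with many examples there are exponentially many choices.

Some kinds of repetition make this choice hard and others do not. We identify the hard kinds for all languages of positive examples that are closed under a few simple ways of discarding information.

***Related Work.*** The closest work is [5], whose reduction repeats unboundedly many relation names within an example. Earlier, Haussler [8] proved NP-completeness for conjunctive concepts on scenes with two objects. The hardness of our first obstruction is essentially his result, and Section 3.1 builds on the same idea as these two reductions.

Our description of hypotheses is a guarded form of Plotkin's least general generalisation [10]. As a direct product, this construction underlies the theory of fitting conjunctive queries [3, 4]. Hosemann et al. [9] use products to show that fitting guarded existential rules to models and non-models is coNEXPTIME-complete. Bounding the number of closed sets through the size of minimal generators, as we do in Section 4.1, is familiar from formal concept analysis [1]. Recently, ten Cate [2] classified propositional fitting problems by their hypothesis language. We know of no earlier classification of guarded clause learning by the language of the examples.

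***Our Contributions.***

1. We prove a dichotomy for guarded hypotheses and all *minor-closed* languages of positive examples, with no bound on the arity. The problem is NP-complete if the language contains one of seven obstructions, and in P otherwise.
2. It follows that the tractability theorem of [5] does not survive one surplus literal per example unless P = NP. Hardness holds even if all examples have at most two literals. On the other hand, the tractable side extends well beyond straight clauses, and our algorithm for it uses 2-SAT.
3. For bounded arity we prove a dichotomy for all languages closed under subclauses and renaming. Its criterion does not depend on the number $k$ of guards.
4. For unbounded arity, we show that one guard and two guards have different tractability boundaries unless P = NP. Straight examples do not reveal this difference.

***Structure.*** Section 2 defines minors and states the main theorem. Section 3 proves the lower bounds. Section 4 gives the algorithm and treats $k$-guardedness, and Section 5 concludes. Two technical proofs are in the appendix.

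## 2 Preliminaries

A clause is a finite set of literals. A *name* is a relation symbol together with a polarity. We write literals as $R(u)$ for a name $R$ and a tuple $u$, whose entry at position $q$ is $u[q]$. If $R(u)\in C$, then $u$ is an *$R$-tuple* of $C$. A clause is *straight* if no name occurs twice in it.

Examples are ground function-free clauses. As in the constructions of [5], all arguments of hypotheses are variables. We write $H\vdash C$ if $H\theta\subseteq C$ for some substitution $\theta$. A non-empty clause is *$k$-guarded* if some set of at most $k$ of its literals, the *guards*, contains all its variables. It is *guarded* if it is 1-guarded.

Let $\mathcal L$ be a language, i.e., a set of ground clauses. An instance of $\mathrm{Cons}_k(\mathcal L)$ consists of a non-empty finite set $Ex^+\subseteq\mathcal L$ and a finite set $Ex^-$ of arbitrary ground clauses. The question is whether there is a *solution*: a $k$-guarded clause that subsumes every member of $Ex^+$ and no member of $Ex^-$. The inclusion $Ex^+\subseteq \mathcal L$ is a promise that algorithms need not check.

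**Definition 1 (Minors).** A ground clause $D$ is a *minor* of a ground clause $C$ if there are an injective, polarity-preserving map $\lambda\colon D\to C$ and a map $h$ on constants such that

1. literals with the same name are sent to literals with the same name, and
2. for each $R(u)\in D$, the multiset of entries of $h(u)$ is contained in the multiset of arguments of $\lambda(R(u))$.

A language is *minor-closed* if it contains all minors of its members.

The map $h$ need not be injective. Informally, we may delete literals, reorder and delete arguments, and replace some occurrences of a constant or a name by a fresh one. The straight clauses and the Horn clauses are minor-closed. So is every language obtained by bounding any of the following:

- the arity, or the number of literals;
- the number of occurrences of a name;
- the number of occurrences of a constant within a literal;
- the number of literals containing a constant;
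- the *surplus*, i.e., the number of literals that must be deleted to make the clause straight.

Unions and intersections of minor-closed languages are minor-closed.

**Definition 2 (Obstructions).** Let $\bar a=(a_1,\dots,a_n)$ and $\bar b=(b_1,\dots,b_n)$, and let $j$ range over $[n]=\{1,\dots,n\}$. Define

$$
\begin{aligned}
O_1(n)&=\{A_j(a),\,A_j(b)\}_j\\
O_2(n)&=\{G(\bar a,b),\,G(\bar a,c)\}\cup\{A_j(a_j)\}_j\\
O_3(n)&=\{G(\bar a),\,G(\bar b)\}\cup\{A_j(a_j),\,A_j(b_j)\}_j\\
O_4(n)&=\{G(a,\dots,a),\,G(\bar b),\,A(a)\}\cup\{A(b_j)\}_j\\
O_5(n)&=\{G(\bar a,\bar a),\,G(\bar b,\bar b)\}\\
O_6(n)&=\{G(\bar a,\bar a,\bar a),\,R(\bar a,b),\,R(\bar a,c)\}\\
O_7(n)&=\{G(\bar a,\bar a),\,R(\bar a,b),\,R(\bar a,c),\,R(\bar a,d)\}.
\end{aligned}
$$

A language *contains the obstruction* $O_i$ if, for every $n$, it contains $O_i(n)$ with some choice of polarities for the names.

Note that $O_i(n)$ is a minor of $O_i(n+1)$. If a minor-closed language contains $O_i$, then by the pigeonhole principle one choice of polarities, the same for all $A_j$, works for every $n$. We fix such a choice and ignore polarities from now on.

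**Theorem 1.** *Let $\mathcal L$ be minor-closed. If $\mathcal L$ contains one of $O_1,\dots,O_7$, then $\mathrm{Cons}_1(\mathcal L)$ is NP-complete, even if the negative examples also belong to $\mathcal L$. Otherwise $\mathrm{Cons}_1(\mathcal L)$ is in P.*

The list cannot be shortened, as we verify in Appendix A.

**Proposition 2.** *For each $i$, the minors of the clauses $O_i(n)$, $n\geq 1$, form a language that contains no obstruction other than $O_i$.*

We will describe hypotheses in terms of the positions of their guard. Let $Ex^+=\{C_1,\dots,C_m\}$. Fix a name $G$ that occurs in every $C_i$, and let $P$ be its set of positions. A *feature* is either

- an *equality* $p=p'$ with $p,p'\in P$, or
- a *literal feature* $R[z]$, where $R$ is a name in the input and $z$ maps the positions of $R$ to $P$.

A $G$-tuple $t$ is always considered together with its example $C$. It satisfies $p=p'$ if $t[p]=t[p']$. It satisfies $R[z]$ if the *image* $R(t\circ z)$ belongs to $C$, where $(t\circ z)[q]=t[z(q)]$. Let $\Phi(t)$ be the set of features satisfied by $t$.

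A *selection* $g=(g_1,\dots,g_m)$ consists of one $G$-tuple $g_i$ from each $C_i$, and we put $\Phi(g)=\bigcap_i\Phi(g_i)$. The selection is *good* if $\Phi(g)\not\subseteq\Phi(t)$ for every $G$-tuple $t$ of a negative example.

A set $F$ of features defines a clause $H_F$. Take the guard $G((x_p)_{p\in P})$, add $R(x_{z(1)},x_{z(2)},\dots)$ for each $R[z]\in F$, and identify variables as the equalities in $F$ prescribe.

**Lemma 3.** *There is a solution whose guard is named $G$ if and only if there is a good selection. Moreover, $\mathrm{Cons}_k(\mathcal L)$ is in NP for every fixed $k$.*

*Proof.* Every clause over the input names with a guard named $G$ has the form $H_F$. Furthermore, $H_F\vdash C$ exactly if some $G$-tuple of $C$ satisfies $F$. If $H_F$ is a solution, choose each $g_i$ to satisfy $F$. This selection is good.

Conversely, let $g$ be good. Choose one feature of $\Phi(g)\setminus\Phi(t)$ for each $G$-tuple $t$ of a negative example. These features define a solution of polynomial size, which can be verified in polynomial time.

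For up to $k$ guards, merge them as in [5]: a $G$-tuple is now a concatenation of one tuple for each guard. An example has polynomially many of these, so the same argument applies. ∎

## 3 NP-Completeness in the Presence of an Obstruction

The first five obstructions allow a positive example to exclude any given pair of features. For the last two, it is already hard to find a single useful literal.

### 3.1 Reduction from Independent Hitting Set

For fixed $\kappa\ge1$, the problem $\mathrm{IHS}_\kappa$ is the following. Given a graph on $[n]$ and a family $\mathcal S$ of non-empty subsets of $[n]$, are there $\kappa$ independent sets whose union meets every $S\in\mathcal S$?

This problem is NP-hard. For $\kappa=1$, take as vertices the literals of a CNF formula, join complementary literals, and let $\mathcal S$ consist of the clauses. For larger $\kappa$, add $\kappa-1$ vertices adjacent to all other vertices and put their singletons into $\mathcal S$. These use up $\kappa-1$ of the independent sets. By adding two unit clauses on new variables, we may assume that the graph has an edge and that $\mathcal S$ has two disjoint members.

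Our reductions from this problem specify clauses $T_Y$ and $T_{Y,Y'}$ for $Y,Y'\subseteq[n]$, and output

$$
\begin{aligned}
Ex^+&=\{T_{[n]}\}\cup\{T_{[n]\setminus\{j\},\,[n]\setminus\{j'\}} : jj'\text{ is an edge}\},\\
Ex^-&=\{T_{[n]\setminus S}: S\in\mathcal S\}.
\end{aligned}\tag{1}
$$

**Theorem 4.** *If a minor-closed language $\mathcal L$ contains one of $O_1,\dots,O_5$, then $\mathrm{Cons}_1(\mathcal L)$ is NP-hard, even with all examples in $\mathcal L$.*

*Proof.* We reduce from $\mathrm{IHS}_1$. For $X\subseteq[n]$ define the guarded clause $K_X$ as follows.

| Obstruction | $K_X$ |
|---|---|
| $O_1$ | $\{A_j(x):j\in X\}$ |
| $O_2$, $O_3$ | $\{G(x_1,\dots,x_n)\}\cup\{A_j(x_j):j\in X\}$ |
| $O_4$ | $\{G(x_1,\dots,x_n)\}\cup\{A(x_j):j\in X\}$ |
| $O_5$ | $\{G(x_1,\dots,x_n,y_1,\dots,y_n)\}$, where $y_j$ is $x_j$ exactly for $j\in X$ |

Let $T_Y$ be $K_Y$ with its variables replaced by distinct constants. Define $T_{Y,Y'}$ as follows.

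- For $O_1$, $O_3$ and $O_5$, it is the union of copies of $T_Y$ and $T_{Y'}$ on disjoint sets of constants.
- For $O_2$, it is $\{G(s),G(t)\}\cup\{A_j(a_j):j\in[n]\}$. Here $s[j]=a_j$ for $j\in Y$, $t[j]=a_j$ for $j\in Y'$, and all other entries are distinct fresh constants.
- For $O_4$, it is $\{G(s),A(a)\}\cup T_{Y'}$. Here $a$ is fresh, $s[j]=a$ for $j\in Y$, and the other entries of $s$ are distinct fresh constants.

All clauses in (1) are minors of the respective $O_i(n)$. The map $h$ sends the fresh constants back to those they replace. In each case, by considering the image of the guard, we see that

$$
K_X\vdash T_Y\iff X\subseteq Y,\qquad K_X\vdash T_{Y,Y'}\iff X\subseteq Y\text{ or }X\subseteq Y'.
$$

Hence $K_X$ is a solution exactly if $X$ is independent and meets every $S\in\mathcal S$.

It remains to show that other hypotheses do not help. Let $H$ be a solution, so that $H\vdash T_{[n]}$.

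For $O_1$, the clause $H$ has a single variable and is some $K_X$.

For $O_2$, $O_3$ and $O_4$, a guard named $G$ must have distinct variables, and then $H$ is some $K_X$. If the guard is unary, then $H$ is $\{A_j(x)\}$ or $\{A(x)\}$. Such a clause subsumes a negative example, because $\mathcal S$ has two disjoint members.

For $O_5$, each variable of $H$ occurs only at positions $j$ and $n+j$ for a single $j$. Let $X$ consist of those $j$ for which some variable occurs at both positions, possibly in different literals. Then $H\vdash T_Y$ if and only if $X\subseteq Y$. Since $H$ is guarded, it subsumes $T_{Y,Y'}$ exactly if it subsumes one of the two copies. Thus $H$ and $K_X$ subsume the same examples. ∎

### 3.2 Reduction from One-in-Three Satisfiability

In positive one-in-three satisfiability we are given a non-empty family of triples of elements. We ask for a set that contains exactly one element of each triple. The problem is NP-complete [6, 11]. We assume that each element lies in some triple.

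**Theorem 5.** *If a minor-closed language $\mathcal L$ contains $O_6$ or $O_7$, then $\mathrm{Cons}_1(\mathcal L)$ is NP-hard, even with all examples in $\mathcal L$.*

*Proof.* The two reductions have a common form. The name $R$ has positions $q\in[n]$, and the positions of $G$ are divided into blocks $P_1,\dots,P_n$. Each positive example $C_i$ consists of one $G$-tuple $g_i$ and a set $U_i$ of $R$-tuples. Block $P_q$ of $G$ and position $q$ of $R$ carry only the constants $a_q$ and $a_q'$. Each $g_i$ contains more than $n$ distinct constants.

Let $h$ fix $a_q$ and send $a'_q$ to $a_q$. The negative examples are $\{G(h(g_1))\}$ and $\{R(\bar a)\}$. We claim that a solution exists if and only if

$$
\text{there is a map } z \text{ with } z(q)\in P_q \text{ for all } q \text{ and } g_i\circ z\in U_i\text{ for all } i.\tag{2}
$$

Given $z$, the clause $H_{\{R[z]\}}$ is a solution, since each negative example lacks one of its names.

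Conversely, a clause that subsumes $C_1$ and uses only one name subsumes a negative example, as we see by composing with $h$. A solution therefore uses both names. Its $G$-literals have more than $n$ distinct variables, so its guard is named $G$. Any of its $R$-literals gives a map $z$ with $g_i\circ z\in U_i$ for all $i$, and the choice of constants forces $z(q)\in P_q$.

*The obstruction $O_6$.* Let the triples be $c_1,\dots,c_n$, and put $P_q=\{q\}\times c_q$. There is one example for each element $y$. Its tuple $g_y$ has $a_q'$ at the positions $(q,y)$, and $a_q$ at all other positions of $P_q$. The set $U_y$ consists of $\bar a$ and the tuple obtained from $\bar a$ by priming all $a_q$ with $y\in c_q$.

A map $z$ chooses one element from each triple. We have $g_y\circ z\in U_y$ exactly if $y$ is chosen from all or none of the triples containing it. So (2) expresses one-in-three satisfiability.

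*The obstruction $O_7$.* Let the elements be $1,\dots,n$, and put $P_q=\{q\}\times\{0,1\}$. There is one example for each triple $c$. Its tuple $g_c$ has $a'_q$ at the positions $(q,1)$ with $q\in c$, and $a_q$ at all other positions of $P_q$. The set $U_c$ consists of the three tuples obtained from $\bar a$ by priming exactly one $a_q$ with $q\in c$.

We have $g_c\circ z\in U_c$ exactly if $z(q)=(q,1)$ for precisely one $q\in c$. Again (2) expresses one-in-three satisfiability.

In both cases $h$ shows that all examples are minors of the respective obstruction. ∎

## 4 Tractability in the Absence of Obstructions

Suppose that a minor-closed language contains no obstruction. Then there is a constant $w\geq1$ such that none of its members has any of $O_1(w),\dots,O_7(w)$ as a minor, with any polarities. In Sections 4.1 and 4.2 all positive examples have this property. A quantity is *bounded* if it is at most some function of $w$.

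**Definition 3 (Degenerate Tuples).** The *defect* of a tuple is its length minus the number of its distinct constants. A tuple is *degenerate* if its defect is at least $2w$.

**Lemma 6.** *The following hold in every positive example.*

1. *Each name has at most one degenerate tuple.*
2. *No $w+2$ tuples of the same name have a common submultiset of $w+1$ entries.*
3. *Let $g$ be a $G$-tuple and $R\ne G$. No two $R$-tuples agree at $3w$ positions whose constants each occur at least three times in $g$. No three $R$-tuples agree at $3w$ positions whose constants each occur at least twice in $g$.*

*Proof.* (1) A constant that occurs $c$ times yields $\lfloor c/2\rfloor\ge(c-1)/2$ disjoint pairs of equal entries. A degenerate tuple thus has $w$ such pairs, and two degenerate tuples give $O_5(w)$.

(2) Two of the tuples can serve as the $G$-literals of $O_2(w)$, and the others as its unary literals.

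(3) By (1), one of the $R$-tuples is non-degenerate. The $3w$ positions therefore carry at least $w+1$ distinct constants, which gives $O_6(w)$ or $O_7(w)$, respectively. ∎

### 4.1 Small Bases for Selections

Fix $G$ and a selection $g$. The equalities in $\Phi(g)$ form an equivalence relation on $P$. Let $P_g$ contain the least position of each class. Let $\Phi^\circ(g)$ consist of the equalities in $\Phi(g)$ and those $R[z]\in\Phi(g)$ for which $z$ has its range in $P_g$. Every tuple that satisfies $\Phi^\circ(g)$ satisfies $\Phi(g)$.

**Definition 4 (Bases).** A *basis* of $g$ is an inclusion-minimal set $F\subseteq\Phi^\circ(g)$ such that every $G$-tuple of a positive example that satisfies $F$ also satisfies $\Phi(g)$.

By minimality, each $f\in F$ has a *witness*: a $G$-tuple $t$ of some $C_i$ that satisfies $F\setminus\{f\}$ but not $f$. In particular, $t$ and $g_i$ are distinct tuples of the same example, and both satisfy $F\setminus\{f\}$.

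We will turn a large basis into an obstruction. This requires different features to account for different literals of the example, which the next lemma ensures. Its proof uses $O_4$ and is given in Appendix B.

**Lemma 7.** *There is a bounded number $\beta\geq 1$ with the following property. Let $s\ne t$ be $G$-tuples of the same positive example. Among the literal features in $\Phi^\circ(g)$ satisfied by both, at most $\beta$ have any given image under $s$.*

**Lemma 8.** *Let $M=4\beta(2w+1)$. Every basis has at most $\gamma=2w+M^2$ elements.*

*Proof.* Let $F$ be a basis with $e$ equalities. They form a forest on $P$, since an equality implied by the others has no witness. Suppose $e\ge1$, and let $t$ in $C_i$ be a witness for one of them. Both $t$ and $g_i$ have defect at least $e-1$. Lemma 6(1) gives $e\le2w$.

For literal features we use the following observation.

> (∗) Suppose that distinct $G$-tuples $s,t$ of a positive example both satisfy $M$ literal features from $\Phi^\circ(g)$. Then we can choose $2w$ of these features $R[z]$ such that the sets $\{R(s\circ z),R(t\circ z)\}$ are pairwise disjoint and contain neither $G(s)$ nor $G(t)$.

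Indeed, by Lemma 7 applied to $s$ and to $t$, each literal lies in at most $2\beta$ of the sets. Avoiding $G(s)$ and $G(t)$ discards at most $4\beta$ features, and each greedy choice uses up at most $4\beta$ more.

Let $f\in F$ be a literal feature with witness $t$ in $C_i$, and put $s=g_i$. The two images of $f$ differ, as only one of them is in $C_i$. Hence the range of $f$ contains a position $p_f$ with $s[p_f]\ne t[p_f]$.

We claim that fewer than $M$ other features of $F$ have $p_f$ in their range. Otherwise (∗) gives $w$ disjoint pairs of literals. In each pair, the two literals are distinct and have the same name, one contains $s[p_f]$, and the other contains $t[p_f]$. This is a minor $O_1(w)$. It follows that each position equals $p_f$ for at most $M$ features $f$.

Now suppose that $F$ has more than $M^2$ literal features. Then $M+1$ of them have pairwise distinct positions $p_f$. Let $t$ in $C_i$ be a witness for one of these, put $s=g_i$, and apply (∗) to the other $M$. We obtain $2w$ features, and there are two cases.

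- At least $w$ of them have two distinct images. These images, together with $G(s)$ and $G(t)$, give $O_3(w)$. The constants $a_j$ and $b_j$ are sent to the respective $s[p_f]$ and $t[p_f]$.
- At least $w+1$ of them have the same image under $s$ and $t$. For these we have $s[p_f]=t[p_f]$, and this constant occurs in the image. Use $w$ of them for the literals $A_j(a_j)$, and one further position $p_f$ for the last argument of $G$. This gives $O_2(w)$.

Both cases are impossible. ∎

### 4.2 A Polynomial-Time Algorithm

Lemma 8 lets us enumerate bases, provided that we can list a polynomial number of candidate features. We will see that this is possible once a single $g_i$ is non-degenerate. There is at most one other selection for $G$, and for it we search the literal features with 2-SAT.

**Lemma 9.** *Given a selection $g$, a name $R\ne G$, and a set $D_q\subseteq P$ for each position $q$ of $R$, we can decide in polynomial time whether some $R[z]\in\Phi(g)$ has $z(q)\in D_q$ for all $q$, and find one if so.*

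*Proof.* Let $U_i$ be the set of $R$-tuples of $C_i$. We must solve the constraint problem with variables $z(q)\in D_q$ and $u_i\in U_i$, and constraints

$$g_i[z(q)]=u_i[q]\qquad\text{for all } i \text{ and } q.$$

Call such a problem *easy* if each constraint involves either a variable with at most one value, or two variables with at most two values each. In an easy problem, constraints of the first kind merely restrict domains, and the others form a 2-SAT instance.

We branch over a bounded number of guesses, each with polynomially many options, and solve those resulting problems that are easy. Guesses only shrink domains, so this is sound. For completeness, fix a solution $(z,u_1,\dots,u_m)$. We describe guesses that preserve it and lead to an easy problem.

*Step 1.* Let $X_i$ be the set of $q$ such that $u_i[q]$ occurs exactly once in $g_i$. Guess an $i$ that maximises $|X_i|$, and guess $u_i$. This fixes $z$ on $X_i$. Guess $z$ on a set $Y$ of $3w$ further positions. If there are fewer, guess all of $z$, and the problem is easy.

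Delete from each $U_j$ the tuples that conflict with the fixed values of $z$. Since $|X_j|\le|X_i|$, the set $(X_i\cup Y)\setminus X_j$ has at least $3w$ elements. At these positions all remaining tuples of $U_j$ agree with $u_j$, on constants that occur at least twice in $g_j$. By Lemma 6(3), we now have $|U_j|\le2$ for every $j$.

*Step 2.* Delete $p$ from $D_q$ whenever $g_j[p]\notin\{u[q]:u\in U_j\}$ for some $j$. Call $q$ *heavy* if $D_q$ still has at least three elements. If fewer than $3w$ positions are heavy, guess $z$ on all of them. All domains then have size at most two, and the problem is easy.

Otherwise guess $z$ on $3w$ heavy positions and again delete the conflicting tuples. Suppose that two tuples $u,v$ survive in $U_j$. Then $U_j$ was already $\{u,v\}$ at the start of this step, and $u,v$ agree at each of the $3w$ positions $q$. The at least three values $p$ that made $q$ heavy therefore all satisfy $g_j[p]=u[q]$. This contradicts Lemma 6(3). Hence every $U_j$ is a singleton, and the problem is easy. ∎

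**Lemma 10.** *Let $g$ be a selection of degenerate tuples, and let $t$ be a $G$-tuple of a negative example $E$. In polynomial time we can find a feature in $\Phi(g)\setminus\Phi(t)$ or report that there is none.*

*Proof.* Equalities can be checked directly, so assume that $t$ satisfies all equalities in $\Phi(g)$.

Let $G[z]\in\Phi(g)$. The $G$-tuple $g_i\circ z$ uses only constants of $g_i$, so it is degenerate and hence equal to $g_i$. Thus $z(p)=p$ is an equality in $\Phi(g)$ for each $p$. It follows that $t\circ z=t$, and $t$ satisfies $G[z]$.

Now let $R\ne G$. If $E$ has no $R$-tuple, apply Lemma 9 with all $D_q=P$. Otherwise, $R(t\circ z)\notin E$ holds exactly if $t\circ z$ has a prefix $(c_1,\dots,c_l)$ that is not a prefix of any $R$-tuple of $E$, although $(c_1,\dots,c_{l-1})$ is. There are polynomially many such sequences of constants of $E$. For each, apply Lemma 9 with $D_q=\{p:t[p]=c_q\}$ for $q\le l$ and $D_q=P$ otherwise. ∎

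For the remaining selections, consider a non-empty set $J\subseteq[m]$ and tuples $g_J=(g_j)_{j\in J}$. Call two positions equivalent if each $g_j$ with $j\in J$ has equal entries at them. Let $P'$ contain the least position of each class. Let $\Lambda(g_J)$ consist of the equalities, and the literal features with range in $P'$, that are satisfied by every $g_j$ with $j\in J$.

A literal feature with range in $P'$ is determined by its $|J|$ images, and can be computed from them. For bounded $|J|$, we can therefore list $\Lambda(g_J)$ in polynomial time.

> **Algorithm 1.** For each name $G$ that occurs in all positive examples, do the following.
>
> 1. If every $C_i$ has a degenerate $G$-tuple $g_i$, apply Lemma 10 to $g$ and each $G$-tuple of a negative example. If every call yields a feature, let $F$ be the set of these features and **return** $H_F$.
> 2. For each non-empty $J$ with $|J|\le2w$, each $g_J$, and each $F\subseteq\Lambda(g_J)$ with $|F|\le\gamma$:
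>    - pick in each $C_i$ any $G$-tuple $g'_i$ that satisfies $F$, skipping this $F$ if there is none;
>    - put $F'=\Lambda(g_J)\cap\Phi(g')$;
>    - if $H_{F'}$ subsumes no negative example, **return** $H_{F'}$.
>
> If nothing has been returned, **reject**.

**Theorem 11.** *For fixed $w$, and positive examples with none of $O_1(w),\dots,O_7(w)$ as a minor, Algorithm 1 runs in polynomial time and returns a solution whenever one exists.*

*Proof.* The time bound follows from the discussion above. Every returned clause is defined by features that some selection satisfies, and it subsumes no negative example. It is therefore a solution.

Suppose that a solution exists. By Lemma 3 there is a good selection $g$ for some $G$. If all its tuples are degenerate, then by Lemma 6(1) it is the selection considered in step 1, which succeeds.

Otherwise some $g_i$ is non-degenerate. Start with $J=\{i\}$, whose equivalence relation has more than $|P|-2w$ classes. As long as this relation is coarser than that of $g$, add to $J$ an index that refines it. We end with $|J|\le2w$ and $P'=P_g$, so that $\Phi^\circ(g)\subseteq\Lambda(g_J)$.

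By Lemma 8, step 2 tries a basis $F$ of $g$. This $F$ is not skipped, because $g$ satisfies it. The tuples $g_i'$ satisfy $F$ and hence $\Phi(g)$, so $F'\supseteq\Phi^\circ(g)$. Since $g$ is good, no $G$-tuple of a negative example satisfies $F'$. Thus $H_{F'}$ is returned. ∎

Lemma 3 and Theorems 4, 5 and 11 together prove Theorem 1. The complexity of concrete languages can now be read off from Definition 2.

**Corollary 12.**

1. *$\mathrm{Cons}_1$ is NP-complete for positive examples of surplus at most one. This holds even if they have at most two literals, or alternatively if none of their literals repeats a constant.*
2. *$\mathrm{Cons}_1$ is in P for positive examples of bounded arity and bounded surplus.*
3. *Fix $\ell\ge4$ and $\mu,\rho\ge1$. Consider positive examples with at most $\ell$ literals, in which each name occurs at most $\mu$ times and each constant at most $\rho$ times per literal. Assume also that only literals whose name is unique in the clause repeat a constant. Then $\mathrm{Cons}_1$ is in P if $(\mu-1)(\rho-1)\le1$, and NP-complete otherwise.*

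*Proof.* All these languages are minor-closed. Those in (1) contain $O_5$ or $O_2$. In (2), the surplus bound excludes $O_1$ and the arity bound excludes the others. The language in (3) excludes $O_1,\dots,O_5$. It contains $O_6$ exactly if $\mu\ge2$ and $\rho\ge3$, and $O_7$ exactly if $\mu\ge3$ and $\rho\ge2$. ∎

### 4.3 Generalisation to $k$-Guardedness

For bounded arity we can handle every fixed $k$ and also weaken the closure assumption. Call a language *hereditary* if it is closed under subclauses and under injective renaming of constants and relation symbols. The *twin number* of a clause $C$ is the maximum, over distinct tuples $u$ and $v$, of the number of names $R$ with $R(u),R(v)\in C$.

**Theorem 13.** *Fix $k\geq 1$, and let $\mathcal L$ be hereditary and of bounded arity. If the twin number is bounded on $\mathcal L$, then $\mathrm{Cons}_k(\mathcal L)$ is in P. Otherwise it is NP-complete, even with all examples in $\mathcal L$.*

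*Proof.* Let the arity be at most $r$, and first suppose that the twin number is at most $d$. Try every sequence of at most $k$ guard names, and merge the guards as in Lemma 3. Then $|P|\le kr$, so the set $\Lambda$ of all features has polynomial size.

Let $F$ be a basis of a selection $g$, and let $R[z]\in F$ have the witness $t$ in $C_i$. Then $t\circ z\ne g_i\circ z$. For every other $R'[z]\in F$, both of these tuples are $R'$-tuples of $C_i$. Thus at most $d+1$ features of $F$ use the same map $z$, and

$$|F|\le(kr)^2+(d+1)(kr+1)^r.$$

Run the body of step 2 of Algorithm 1 for all subsets of $\Lambda$ up to this size, with $\Lambda$ in place of $\Lambda(g_J)$. As in Theorem 11, this finds a solution if there is one.

Now suppose that the twin number is unbounded. Up to renaming there are finitely many pairs of tuples of length at most $r$. Hence there are fixed $u\ne v$ such that $\mathcal L$ contains $\{A_j(u),A_j(v):j\in[n]\}$ for all $n$, with all $A_j$ of one polarity. We reduce from $\mathrm{IHS}_k$ using (1), where

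$$T_Y=\{A_j(u):j\in Y\},\qquad T_{Y,Y'}=T_Y\cup\{A_j(v):j\in Y'\}.$$

We add $T_{\emptyset,[n]}$ as a further positive example.

If $X_1,\dots,X_k$ solve the given instance, then $\{A_j(\bar x_l):l\in[k],\,j\in X_l\}$ is a solution, where the $\bar x_l$ are disjoint tuples of distinct variables.

Conversely, let $H$ be a solution, and fix $q$ with $u[q]\ne v[q]$. Assign each literal $L\in H$ to a guard $L'$ that contains the $q$-th variable of $L$, say at position $q'$. Since $H$ subsumes $T_{[n]}$ and $T_{\emptyset,[n]}$, we have $u[q']=u[q]$ and $v[q']=v[q]$. A substitution that maps $H$ into a positive example must therefore send the arguments of $L$ and $L'$ both to $u$ or both to $v$.

Consequently, the indices $j$ of the literals assigned to any one guard form an independent set. The union of these sets meets each $S\in\mathcal S$, as otherwise $H\vdash T_{[n]\setminus S}$. ∎

For example, with bounded arity, each positive example may contain a constant number of names that are repeated arbitrarily often. With unbounded arity, the number of guards matters.

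**Theorem 14.** *Let $\mathcal L$ consist of the clauses with at most four literals in which no literal repeats a constant. Then $\mathrm{Cons}_1(\mathcal L)$ is in P, but $\mathrm{Cons}_k(\mathcal L)$ is NP-complete for every fixed $k\ge2$.*

*Proof.* The language is minor-closed and contains no obstruction, which gives the first claim.

For the second, we reduce from $\mathrm{IHS}_\kappa$ with $\kappa=\lfloor k/2\rfloor$, again using (1). Let $T_Y=\{G(\bar a),R(s)\}$, where $s[j]=a_j$ for $j\in Y$ and the other entries of $s$ are distinct fresh constants. Let $T_{Y,Y'}$ be the union of copies of $T_Y$ and $T_{Y'}$ on disjoint sets of constants.

Suppose that $H\vdash T_{[n]}$. Then each variable of $H$ occurs at only one position $j$. Split $H$ into components, connected through shared variables. For a component $K$, let $X(K)$ be the set of $j$ such that some variable occurs at position $j$ of both a $G$-literal and an $R$-literal of $K$.

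We have $K\vdash T_Y$ exactly if $X(K)\subseteq Y$. By connectivity, $K\vdash T_{Y,Y'}$ exactly if $X(K)$ is contained in $Y$ or in $Y'$. Hence $H$ is consistent with the examples if and only if all sets $X(K)$ are independent and their union meets each $S\in\mathcal S$.

Any $\kappa$ independent sets can be realised by $\kappa$ components with two literals each, and the resulting clause is $k$-guarded.

Conversely, let $H$ be a solution and $X(K)\ne\emptyset$. If $K$ contained only one guard, all its literals would have the same tuple of variables. Then $X(K)=[n]$, which is not independent. So each such component contains at least two guards, and there are at most $\kappa$ of them. ∎

## 5 Conclusion & Outlook

We have determined, assuming P ≠ NP, which minor-closed languages of positive examples admit efficient learning of guarded clauses. They are exactly those that avoid seven families of clauses. For bounded arity, the twin number decides the complexity for all hereditary languages and every fixed number of guards.

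Two questions remain open. First, we do not have a classification for $k\ge2$ with unbounded arity, and Theorem 14 shows that it must differ from Theorem 1. Second, the degree of the polynomial in Theorem 11 grows very quickly with $w$, and we have not determined the optimal dependence.

## A Full Proofs for Section 2

*Proof of Proposition 2.* For each family we list properties that are inherited by minors and exclude the other six families.

- $O_1$ has only unary literals, which excludes all others.
- In $O_2$ no literal repeats a constant, which excludes $O_4,\dots,O_7$. At most one pair of literals shares a name, which excludes $O_1$ and $O_3$.
- In $O_3$ no literal repeats a constant, which excludes $O_4,\dots,O_7$. Each constant lies in at most two literals, which excludes $O_1$ and $O_2$.
- In $O_4$ each constant lies in at most two literals, which excludes $O_1$ and $O_2$. At most one literal repeats a constant, which excludes $O_5$. At most two literals are non-unary, which excludes $O_6$ and $O_7$. Finally, a minor $O_3(n)$ with $n\ge2$ would have to use both $G$-literals, and then $n$ further literals containing $a$. There is only one such literal.
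- $O_5$ has two literals, which excludes all others.
- $O_6$ has three literals, of which only one repeats a constant. This excludes all others.
- $O_7$ has four literals, of which only one repeats a constant, and no constant occurs three times in a literal. This excludes all others. ∎

## B Full Proofs for Section 4

*Proof of Lemma 7.* Let $Z$ be a set of features $R[z]\in\Phi^\circ(g)$ that are satisfied by $s$ and $t$ and have the same image $R(u)$ under $s$. We may assume $|Z|\ge2$.

**Case 1: $s$ is non-degenerate.** Take distinct $R[z],R[z']\in Z$. Both maps have their range in $P_g$, so $g_j\circ z\ne g_j\circ z'$ for some $j$. These are $R$-tuples of $C_j$, so by Lemma 6(1) one of them, say $g_j\circ z$, is non-degenerate. Hence $|z(Q)|>|Q|-2w$ for every set $Q$ of positions of $R$.

Let $W$ be the set of positions whose constant is repeated in $s$. Then $|W|<4w$. Let $Q$ be the set of $q$ such that $u[q]$ is repeated in $s$. Every feature in $Z$ maps $Q$ into $W$, and is determined by $u$ outside $Q$. In particular $|Q|<|W|+2w<6w$, and so $|Z|\le(4w)^{6w}$.

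**Case 2: $s$ is degenerate.** Then $t$ is non-degenerate. By Case 1, with the roles of $s$ and $t$ exchanged, it suffices to bound the size of $V=\{t\circ z:R[z]\in Z\}$.

Suppose first that $R=G$. If $|V|>w+2$, then $V$ contains $w+2$ non-degenerate tuples. Each has more than $|P|-2w$ distinct constants, all taken from $t$, so each misses fewer than $2w$ constants of $t$. As $t$ has more than $|P|-2w$ constants, these tuples have at least $|P|-2w(w+3)$ constants in common. Lemma 6(2) now gives $|P|\le w+2w(w+3)$. Thus $|V|\le|P|^{|P|}$ is bounded.

Suppose next that $R\ne G$. We claim that the tuples in $V$ take at most $w$ values at each position $q$. Otherwise, choose $w+1$ tuples with distinct values at $q$, and keep $w$ of them that differ from $u$, say $t\circ z_1,\dots,t\circ z_w$. The positions $z_j(q)$ are distinct, and $s$ has the constant $u[q]$ at all of them. Then $G(s)$, $G(t)$, $R(u)$ and the literals $R(t\circ z_j)$ give the minor $O_4(w)$, with $h(a)=u[q]$ and $h(b_j)=t[z_j(q)]$. This proves the claim.

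Put $B=w(w+2)$. If $|V|\geq B$, choose $B$ tuples from $V$. At each position, some $w+2$ of them agree. By Lemma 6(2), any given $w+2$ of them agree at no more than $w$ positions. The arity of $R$ is therefore at most $w2^B$, and the claim gives $|V|\le w^{w2^B}$. ∎
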